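# On maximum entropy and independence in incomplete causal networks: a short proof of Paris's theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paris showed that every maximum entropy solution of the known conditional probabilities of a finite causal network, taken together with a reduced set of independence constraints, satisfies all the independences of the network. He gave one such set for arbitrary acyclic graphs and another, independence of the parents of each vertex, for singly connected graphs. This paper proves both theorems by the same short argument. A solution is rebuilt from its own conditional probabilities, an induction along the vertices shows that the constrained marginals have not changed, and the inequality $\log z\le z-1$ shows that nothing else has changed either. Neither uniqueness nor positivity of the solution is assumed. The second theorem is obtained for all acyclic graphs with at most one directed path between any two vertices.

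**Keywords:** Causal Networks, Maximum Entropy, Missing Information, Conditional Independence.

## 1 Introduction

In [8] Paris asked how many of the independence constraints of a causal network need to be imposed when its missing conditional probabilities are chosen by maximum entropy (*maxent*). His Theorem 1 says that, for any acyclic graph, it suffices to make each vertex independent, given its parents, of those earlier vertices which have a later child. His Theorem 3 says that, for a singly connected graph, it suffices to make the parents of each vertex mutually independent. For trees no independence constraints are needed (his Corollary 2). According to [8], on which we rely for this history, the last two results were obtained by Rhodes, Garside and Holmes [3], [4], [11] under an implicit assumption that the maxent solution is unique. Paris showed that this assumption can fail. Lukasiewicz [7, Theorem 3.3] treats trees whose conditional probabilities are confined to convex sets.

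The proofs in [8] rest on the Separation Property: a maxent solution makes two groups of variables conditionally independent given a third if the constraints link them only through the third. Related results appear in [7, Theorem 2.1] and [12]. This property ignores the direction of the edges, so the directed independences have to be assembled from it afterwards. For singly connected graphs that takes four applications of Separation, the identities (17)–(29) of [8], and an induction over sets of vertices which locates a pair of converging edges on an undirected path.

Our aim is to remove both Separation and the assembly. Given a maxent solution $w$, we form the network distribution $v$ that has the conditional probabilities of $w$. It has all the required independences by construction, so we need only show that $v=w$. The key observation is that each of Paris's reduced sets of constraints is a *recursion which computes the constrained marginals from the conditional probabilities*. Since $v$ and $w$ obey the same recursion, $v$ is also a solution, and one entropy comparison finishes the proof.

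The ingredients are classical. Approximating a distribution by a product of its own conditionals goes back to Lewis [6] and to Chow and Liu [1]. The associated entropy inequality is standard; see [5, Theorem 3.2] for a recent version for density operators. The closest earlier argument we know is Dalkey's [2]. He observes that the expected logarithm of the product depends only on the local marginals, and also that in general the product does not maximize entropy subject to those marginals. The forward computation of marginals in a singly connected network is familiar from Pearl [9], as is the generation of a network from independent noise variables [10]. What we add is the observation above, which makes these ingredients sufficient for Paris's theorems. Everything we use is proved below.

## 2 Background and Notation

Let $p_1,\dots,p_n$ be propositional variables. We identify a probability function $w$ on their sentences with a distribution on the truth assignments $x\in\{0,1\}^n$. For $S\subseteq\{1,\dots,n\}$ we write $w(x_S)$ for the probability that $p_j$ has value $x_j$ for all $j\in S$, so $w(x_\emptyset)=1$. Two probability functions *agree on* $S$ if these marginals coincide. A constraint is *on* $S$ if its satisfaction depends only on these marginals.

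Fix an acyclic directed graph on $\{1,\dots,n\}$, numbered so that the set $P_i$ of parents of $i$ lies in $\{1,\dots,i-1\}$. We call $P_i\cup\{i\}$ the *family* of $i$. An *ancestor* of $i$ is a vertex with a directed path to $i$, including $i$ itself. The graph is *singly connected* if it has no undirected cycle, and a *tree* if every vertex has at most one parent.

A causal network on this graph has two types of constraint,

$$w(x_i\mid x_1,\dots,x_{i-1})=w(x_i\mid x_{P_i}), \tag{1}$$

$$w(p_i\mid x_{P_i})=b(i;x_{P_i}), \tag{2}$$

where $b(i;x_{P_i})\in[0,1]$. These are types (2) and (3) in [8]. An equation involving conditional probabilities is required to hold only when its conditioning events have positive probability, which is the same as clearing denominators. To *satisfy* (1) is to satisfy it for all $i$ and $x$, and likewise for (5) and (6) below. Of the constraints of type (2), any number may be missing. Each of them is on a family.

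A *maxent solution* of a set $K$ of constraints is any solution of $K$ which maximizes

$$E(w)=-\sum_{w(x)>0}w(x)\log w(x).$$

Logarithms are natural.

## Rebuilding a maxent solution

Given a probability function $w$, put

$$t_i(x_i\mid x_{P_i})=\begin{cases}w(x_i\mid x_{P_i})&\text{if } w(x_{P_i})>0,\\ 1/2&\text{otherwise,}\end{cases}$$

and abbreviate this to $t_i(x)$. Take independent random variables $U_1,\dots,U_n$, uniform on $[0,1]$. For $i=1,\dots,n$ in turn, set $X_i=1$ if $U_i<t_i(1\mid X_{P_i})$ and $X_i=0$ otherwise. We call the distribution $v$ of $(X_1,\dots,X_n)$ the *rebuild* of $w$.

Since $U_i$ is independent of $(X_1,\dots,X_{i-1})$,

$$v(x_i,x_S)=t_i(x)\,v(x_S)\qquad\text{whenever } P_i\subseteq S\subseteq\{1,\dots,i-1\}. \tag{3}$$

In particular $v$ satisfies (1), and

$$v(x)=\prod_{i=1}^n t_i(x). \tag{4}$$

The only fact about entropy that we need is the following instance of Gibbs' inequality.

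**The Rebuilding Property** *If $w$ agrees with its rebuild $v$ on every family and $E(v)\le E(w)$, then $w=v$. In particular $w$ satisfies (1).*

**Proof.** The function $t_i$ depends only on the family of $i$, and is positive wherever $v$ or $w$ is. So $\log t_i$ has the same finite expectation under $v$ as under $w$. Summing over $i$ and using (4) gives $E(v)=-\sum_{w(x)>0}w(x)\log v(x)$. Hence, by $\log z\le z-1$,

$$0\le E(w)-E(v)=\sum_{w(x)>0}w(x)\log\frac{v(x)}{w(x)}\le\sum_{w(x)>0}\bigl(v(x)-w(x)\bigr)\le0 .$$

As $\log z=z-1$ only at $z=1$, we have $v(x)=w(x)$ whenever $w(x)>0$. These values already sum to $1$, so $v=w$. ■

We begin with general acyclic graphs. Let

$$C_i=\{\,j<i : j\in P_r\text{ for some } r\ge i\,\}.$$

Directly from this definition, $C_1=\emptyset$, $P_i\subseteq C_i$ and $C_{i+1}\subseteq C_i\cup\{i\}$. The following contains Theorem 1 of [8].

**Theorem 1** *For any acyclic graph, let $K$ consist of all the constraints*

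$$w(x_i\mid x_{C_i})=w(x_i\mid x_{P_i}) \tag{5}$$

*together with any constraints of type (2), or more generally any constraints each of which is on one of the sets $C_i\cup\{i\}$. Then every maxent solution of $K$ satisfies (1).*

**Proof.** Let $w$ be a maxent solution and $v$ its rebuild. By (5) and (3),

$$w(x_i,x_{C_i})=t_i(x)\,w(x_{C_i}),\qquad v(x_i,x_{C_i})=t_i(x)\,v(x_{C_i}).$$

So if $v$ and $w$ agree on $C_i$ they agree on $C_i\cup\{i\}$, and hence on $C_{i+1}$. Starting from $C_1=\emptyset$, they agree on every $C_i\cup\{i\}$, and so on every family. Thus $v$ satisfies $K$, whence $E(v)\le E(w)$, and the Rebuilding Property applies. ■

The next theorem contains Theorem 3 of [8], because two different directed paths with the same endpoints would give an undirected cycle.

**Theorem 2** *Suppose that the graph is singly connected, or more generally that it has at most one directed path between any two vertices. Let $K$ consist of all the constraints*

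$$w(x_{P_i})=\prod_{j\in P_i}w(x_j) \tag{6}$$

*together with any constraints of type (2), or more generally any constraints each of which is on a family. Then every maxent solution of $K$ satisfies (1).*

**Proof.** Let $w$ be a maxent solution and $v$ its rebuild. Each $X_j$ is a function of those $U_k$ for which $k$ is an ancestor of $j$. Distinct parents of $i$ have no common ancestor, since such a vertex would have two directed paths to $i$. So the $X_j$ with $j\in P_i$ are mutually independent, that is, $v$ satisfies (6). By (6), the definition of $t_i$, and (3),

$$w(x_i,x_{P_i})=t_i(x)\prod_{j\in P_i}w(x_j),\qquad v(x_i,x_{P_i})=t_i(x)\prod_{j\in P_i}v(x_j).$$

If $v$ and $w$ agree on the families of all $j<i$, the two right hand sides are equal. So by induction they agree on every family. Thus $v$ satisfies $K$, whence $E(v)\le E(w)$, and the Rebuilding Property applies. ■

Corollary 2 of [8] follows at once.

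**Corollary 3** *If the graph is a tree, every maxent solution of a set of constraints of type (2) satisfies (1).*

**Proof.** No vertex has two parents, so a directed path is determined by its endpoints and every probability function satisfies (6). Apply Theorem 2. ■

This completes the proofs of Paris's three results. We add three remarks, on which those proofs do not depend.

First, Paris notes a refinement of his Theorem 1: to obtain (1) at one vertex $i$, the constraints (5) need only be present at $i$. This too follows from Theorem 1 as stated here. Drop from $K$ any of the constraints (5) at other vertices, and consider the graph with parent sets

$$P'_k=\{1,\dots,k-1\}\quad(k<i),\qquad P'_k=C_i\cup\{i,\dots,k-1\}\quad(k\ge i).$$

For this graph $C'_k=P'_k\supseteq C_k$. So its constraints (5) hold trivially, and every constraint in $K$ is on some $C'_k\cup\{k\}$. Theorem 1 for this graph shows that each maxent solution of $K$ has $w(x_i\mid x_1,\dots,x_{i-1})=w(x_i\mid x_{C_i})$. With the original (5) at $i$ this gives (1) at $i$.

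Second, let $D$ be a set of constraints of type (2), and let $K$ be $D$ together with (5), or together with (6) for a graph as in Theorem 2. Then $K$ has exactly the same maxent solutions as $D$ together with (1). Indeed, a function satisfying (1) is its own rebuild by the chain rule, so it satisfies (5), respectively (6), as seen in the proofs. Thus the solutions of $D$ and (1) lie among those of $K$. The latter form a compact set, and by the theorems all the points at which $E$ attains its maximum on this set lie among the former.

Third, the proofs apply to variables with any finite number of values. One replaces the default $1/2$ by the uniform distribution, and reads $X_i$ from $U_i$ by dividing $[0,1]$ into intervals of lengths $t_i(\,\cdot\mid X_{P_i})$.

## A counter example with two directed paths

The hypothesis on the graph in Theorem 2 cannot simply be omitted. Take $P_1=\emptyset$, $P_2=P_3=\{1\}$ and $P_4=\{2,3\}$, the graph also used in [2], with the constraints

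$$w(p_1)=1/2,\qquad w(p_j\mid p_1)=3/4,\qquad w(p_j\mid\neg p_1)=1/4\qquad(j=2,3).$$

These force $w(p_2)=w(p_3)=1/2$, so (6) amounts to $w(p_2\wedge p_3)=1/4$.

There is a solution. Choose $x_1$ uniformly and, independently, let neither of $x_2,x_3$, only $x_2$, or only $x_3$ differ from $x_1$, with probabilities $1/2$, $1/4$, $1/4$ respectively. Put $x_4=0$. By compactness there is therefore a maxent solution. But no solution satisfies (1), since that would give

$$w(p_2\wedge p_3)=\tfrac12\left(\tfrac9{16}+\tfrac1{16}\right)=\tfrac5{16}.$$

## Conclusion

We have proved Paris's theorems for acyclic and for singly connected graphs, for every maxent solution, from one entropy comparison and a short induction in each case. The argument also explains why his reduced sets of constraints suffice: they ensure that the marginals they concern are determined by the conditional probabilities. Single connectedness enters only to guarantee that distinct parents of a vertex have no common ancestor.
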